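# Error Propagation in Soft Policy Iteration: The Exact Worst Case and a Threshold at 1/e Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from inexact estimates needs a guarantee that its errors do not compound from one policy to the next. For approximate policy iteration the classical guarantee is quadratic in the horizon $H=1/(1-\gamma)$, and the standard theory gives the same dependence under entropy regularization. We determine the exact worst case for soft policy iteration with fixed temperature $\alpha$ and full policy evaluation, over all finite discounted MDPs. Suppose that each new policy deviates from its Boltzmann target by at most $K$ nats of discounted KL divergence, along its own trajectories and from every initial state. For every $\gamma$ and $K$, we express the worst-case asymptotic loss of regularized value through an optimization problem in two variables. If $K<1/e$, this loss is at most $\alpha$ times an explicit function of $K$, whatever the horizon. For any fixed $K>1/e$, it is of order $\alpha H$. A similar transition occurs for critic errors of sup-norm at most $\delta$. For $\gamma\ge1/2$, the worst-case loss is of order $H\delta^2/\alpha$ when $\delta\le\alpha/\sqrt H$, and of order $H^2\min\{\delta^2/\alpha,\delta\}$ when $\delta\ge4\alpha/\sqrt H$. The lower bounds hold even if the agent starts at the optimal policy.

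## 1. Introduction

Safety during learning depends on what happens to an error after it is made. An inexact update produces a slightly worse policy. The values of that policy then mislead the next update, which adds an error of its own. In approximate policy iteration, this feedback can turn evaluation errors of size $\delta$ into a loss of order $\delta H^2$ (Bertsekas & Tsitsiklis, 1996).

Smirnova, Dohmatob and Mary (2019) proposed to account for estimation errors in policy space. They surround each policy with a Kullback–Leibler (KL) ball and evaluate the worst policy in the ball, which gives a lower bound on state-values. They combine this idea with soft policy iteration, the scheme behind soft actor-critic (Haarnoja et al., 2018). Their convergence analysis uses the error propagation bounds of Scherrer et al. (2015) and Geist et al. (2019), which are the same with and without regularization.

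This leaves open the question on which such a guarantee depends. A ball of radius $\epsilon$ around the soft-optimal policy costs at most $\alpha\epsilon H$ in value. Does a learner whose errors stay in balls of that radius keep a comparable guarantee, or do its errors compound to $\alpha\epsilon H^2$?

In this paper we show that both behaviours occur and that a threshold separates them. The main step compares one iteration in an arbitrary MDP with one iteration in a problem with a single decision, to stay or to exit. This comparison loses nothing in the worst case.

Our results concern finite discounted MDPs, a fixed temperature and full policy evaluation. Loss refers to the regularized value unless stated otherwise. The contributions are the following.

- We find the exact worst-case asymptotic loss for every discount factor and every budget $K$ on the discounted KL error (Theorem 1).
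- We show that this loss is bounded uniformly in the horizon if and only if $K<1/e$ (Theorem 2). This also gives a global convergence rate for the exact iteration that depends only on the initial loss divided by $\alpha$, and an on-policy certificate of near-optimality.
- For per-state KL balls, we locate the transition between $\epsilon=1-\gamma$ and $\epsilon=1.55(1-\gamma)/\gamma$ (Theorem 3). For sup-norm critic errors and $\gamma\ge1/2$, we obtain bounds that match up to constants on both sides of the transition (Corollary 3).

## 2. Preliminaries

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, arbitrary real rewards $r$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $Q_V=r+\gamma PV$. Policies are stationary and stochastic. Inner products and KL divergences are taken over actions, and relations between functions hold at every state.

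For a temperature $\alpha>0$, the soft Bellman operators are
$$
\mathcal T^\pi V=\langle\pi,\,Q_V-\alpha\log\pi\rangle,\qquad \mathcal T^\star V=\alpha\log\sum_a e^{Q_V(\cdot,a)/\alpha}.
$$
They are monotone $\gamma$-contractions with fixed points $V^\pi\le V^\star$. The Boltzmann policy of $V$ is $\mathcal G(V)\propto e^{Q_V/\alpha}$, and the optimal policy is $\pi^\star=\mathcal G(V^\star)$. Soft policy iteration is $\pi_{t+1}=\mathcal G(V^{\pi_t})$. A KL penalty towards a fixed policy of full support is covered by changing the reward.

We use the Legendre–Fenchel duality for the KL divergence. For $\lambda>0$,
$$
\min_{\mu'}\big\{\langle\mu',f\rangle+\lambda D_{\rm KL}(\mu'\|\mu)\big\}=-\lambda\log\langle\mu,e^{-f/\lambda}\rangle. \tag{1}
$$
The same computation gives
$$
\mathcal T^\pi V=\mathcal T^\star V-\alpha D_{\rm KL}(\pi\|\mathcal G(V)). \tag{2}
$$

Let $P^\pi$ be the state transition matrix of $\pi$. The matrix $R^\pi_\gamma=(I-\gamma P^\pi)^{-1}$ is nonnegative, and $R^\pi_\gamma f$ is the expected discounted sum of $f$ under $\pi$.

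Finally, $\mathrm{kl}(q,p)$ denotes $D_{\rm KL}(\mathrm{Bernoulli}(q)\|\mathrm{Bernoulli}(p))$, and
$$
\psi(x)=x-1+e^{-x}.
$$
The function $\psi$ is increasing on $[0,\infty)$, and $\psi^{-1}$ is its inverse there. Note that $\psi(1)=1/e$.

## 3. Approximate soft policy iteration

Section 3.1 defines the errors. Section 3.2 reduces one iteration to a problem in two variables. Section 3.3 derives the exact worst case and the threshold.

### 3.1. Errors in policy space

For a sequence of policies $\pi_0,\pi_1,\dots$, we denote the Boltzmann targets and the normalized losses by
$$
\bar\pi_t=\mathcal G(V^{\pi_t}),\qquad \ell_t=(V^\star-V^{\pi_t})/\alpha,\qquad x_t=\|\ell_t\|_\infty .
$$

**Definition 1 (Accurate sequence).** The error of step $t+1$ is
$$
K_{t+1}=\big\|R_\gamma^{\pi_{t+1}}D_{\rm KL}(\pi_{t+1}\|\bar\pi_t)\big\|_\infty .
$$
The sequence is *$K$-accurate* if $K_t\le K$ for all $t\ge1$.

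The divergence here is the actor objective of soft actor-critic with an exact critic. It is summed along the trajectories of the new policy, from the worst initial state. Errors may be biased and adaptively chosen.

**Definition 2 (Uncertainty set; Smirnova et al., 2019).** For $\epsilon>0$,
$$
\mathcal U_\epsilon(\pi)=\{\tilde\pi:\ D_{\rm KL}(\tilde\pi\|\pi)\le\epsilon\text{ at every state}\}.
$$

A sequence with $\pi_{t+1}\in\mathcal U_\epsilon(\bar\pi_t)$ is $\epsilon H$-accurate. This includes the adversarial policies of the soft distributionally robust scheme of Smirnova et al., with full evaluation and radii at most $\epsilon$.

The following identities are standard.

**Lemma 1.** Let $\pi,\pi'$ be policies with normalized losses $\ell,\ell'$. Put $\bar\pi=\mathcal G(V^\pi)$, $D=\gamma P\ell$, $g=D_{\rm KL}(\pi\|\bar\pi)$ and $\kappa=D_{\rm KL}(\pi'\|\bar\pi)$. Then $\bar\pi\propto\pi^\star e^{-D}$, and
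$$
\ell=D_{\rm KL}(\pi\|\pi^\star)+\langle\pi,D\rangle, \tag{3}
$$
$$
\ell=g+\log\langle\bar\pi,e^{D}\rangle, \tag{4}
$$
$$
\ell'=\ell+R_\gamma^{\pi'}\kappa-R_\gamma^{\pi'}g. \tag{5}
$$

*Proof.* We have $Q_{V^\star}-Q_{V^\pi}=\alpha D$, which gives the form of $\bar\pi$. For (3), add and subtract $\mathcal T^\pi V^\star$ in $V^\star-V^\pi$ and use (2). For (4), do the same with $\mathcal T^\star V^\pi$. For (5), use $V^{\pi'}-V^\pi=R_\gamma^{\pi'}(\mathcal T^{\pi'}V^\pi-V^\pi)$ and (2). ∎

### 3.2. Reduction to a single decision

By (5), each iteration adds its own error to the loss and recovers the amount $R_\gamma^{\pi'}g$. We need a lower bound on this recovery. The difficulty is that the new policy may avoid the states where $g$ is large.

Consider one state with loss $x$ and two actions: stay, or exit to a state with no loss. Let $\bar\pi$ exit with probability $p$ and $\pi'$ with probability $q$. Define
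$$
h_x(p)=x-\log\big(p+(1-p)e^{\gamma x}\big),\qquad \tau(q)=1-\gamma+\gamma q .
$$
By (4), $g=h_x(p)$. The discounted time spent in the state under $\pi'$ is $1/\tau(q)$. This suggests the next definition.

**Definition 3 (Least recovery).** For $K>0$ and $x\ge0$,
$$
\Gamma_{\gamma,K}(x)=\min\Big\{\frac{h_x(p)}{\tau(q)}:\ p,q\in[0,1],\ \ \mathrm{kl}(q,p)\le K\tau(q)\Big\}. \tag{6}
$$
We denote by $L(\gamma,K)$ the solution $L$ of $\Gamma_{\gamma,K}(L)=K$.

The minimum exists because the feasible set is nonempty and compact. The next proposition shows that $L(\gamma,K)$ is well defined.

**Proposition 1.** The function $\Gamma=\Gamma_{\gamma,K}$ is continuous and $\Gamma(0)=0$. For $y\ge x\ge0$,
$$
\Gamma(y)-\Gamma(x)\ge(1-\gamma)(y-x). \tag{7}
$$
Moreover, with $z=\psi^{-1}(K)$,
$$
\Gamma(x)\ge e^{-z}(1-e^{-x}). \tag{8}
$$

*Proof.* We have $h_0=0$, and both $\partial_xh_x(p)$ and $\tau(q)$ lie in $[1-\gamma,1]$. This proves all claims except (8).

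Let $(p,q)$ be feasible. Joint convexity gives $\mathrm{kl}(\tau(q),\tau(p))\le\gamma\,\mathrm{kl}(q,p)\le K\tau(q)$. Also,
$$
\mathrm{kl}(a,b)\ge a\log(a/b)-a+b=a\,\psi(\log(a/b)).
$$
Together these imply $\tau(p)\ge e^{-z}\tau(q)$. Next, $-\log v\ge1-v$ and the concavity of $1-e^{-x}$ give
$$
h_x(p)\ge p(1-e^{-x})+(1-p)(1-e^{-(1-\gamma)x})\ge\tau(p)(1-e^{-x}).
$$
Dividing by $\tau(q)$ proves (8). ∎

Our main lemma states that no MDP allows a smaller recovery than this single decision.

**Lemma 2 (Comparison).** Let $\bar\pi,\pi'$ be policies with $\|R_\gamma^{\pi'}D_{\rm KL}(\pi'\|\bar\pi)\|_\infty\le K$, where $K>0$. Let $g:\mathcal S\to[0,\infty)$ and $u:\mathcal S\to[0,x]$ satisfy
$$
u\le g+\log\langle\bar\pi,e^{\gamma Pu}\rangle .
$$
Then $R_\gamma^{\pi'}g\ge\Gamma_{\gamma,K}(x)-(x-u)$.

*Proof.* See Appendix A.1. ∎

Take $u=\ell_t$ and use (4) and (5). Whenever $x_t\le x$ and $K_{t+1}\le K$, we obtain
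$$
x_{t+1}\le x+K-\Gamma_{\gamma,K}(x). \tag{9}
$$
With (7), this implies the classical recursion $x_{t+1}\le\gamma x_t+K$. With (8), it gives a recursion that does not involve $\gamma$.

### 3.3. Exact error propagation

**Theorem 1 (Exact worst case).** Let $\gamma\in(0,1)$, $K>0$ and $L=L(\gamma,K)$.

**(A) Upper bound.** In every finite MDP, every $K$-accurate sequence satisfies
$$
x_t\le L+\gamma^t(x_0-L)_+ .
$$
In particular, once $V^{\pi_t}\ge V^\star-\alpha L$ holds at all states, it holds at all later iterations.

**(B) Tightness.** For every $L'<L$ there is a finite MDP with two actions such that, from every $\pi_0$, some $K$-accurate sequence has $x_t\ge L'$ for all large $t$. This sequence is eventually constant.

*Proof.* See Appendix A.2. ∎

**Theorem 2 (Threshold at $1/e$).**

**(A) Horizon-free recursion.** In every finite discounted MDP, every sequence of policies satisfies
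$$
x_{t+1}\le\psi\big(x_t+\psi^{-1}(K_{t+1})\big).
$$

**(B) Below the threshold.** If $0<K<1/e$ and $z=\psi^{-1}(K)$, then
$$
\sup_{\gamma\in(0,1)}L(\gamma,K)=\lim_{\gamma\to1}L(\gamma,K)=-z-\log(1-z).
$$
At $K=1/e$ the limit is infinite.

**(C) Above the threshold.** If $K>1/e$, then for every $\gamma\in(0,1)$,
$$
\Lambda(K)\,H\le L(\gamma,K)\le KH,
$$
where $\Lambda(K)=\sup\{Kq+\log(1-p):\mathrm{kl}(q,p)\le Kq\}$. This constant is positive and is at least $K+\log(1-e^{-K})$.

*Proof.* See Appendix A.3. ∎

**Remark.** By (3), the worst value in $\mathcal U_\epsilon(\pi^\star)$ is $V^\star-\alpha K$ with $K=\epsilon H$, provided $\epsilon\le\log|\mathcal A|$. For small $K$, the bound in (B) equals $K(1+O(\sqrt K))$. So to first order, the adversarial value of the optimal policy is a long-run guarantee for the whole learning process. The classical bound $KH$ is larger by a factor of the horizon.

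The map $\psi$ is the Newton iteration for the equation $e^x=1$. Part (A) shows that this scalar iteration dominates exact soft policy iteration from any initial policy.

**Corollary 1 (Global convergence).** Exact soft policy iteration satisfies $x_{\lceil x_0\rceil+j}\le2^{1-2^j}$ for all $j\ge0$ and all $\gamma\in(0,1)$.

*Proof.* Since $e^v\le1+(e-1)v$ on $[0,1]$, we have $e^{\psi(x)}-1\le(e^x-1)/e$. Hence $x_{\lceil x_0\rceil}\le\log2\le1$. From then on use $\psi(x)\le x^2/2$. ∎

**Corollary 2 (On-policy certificate).** Suppose that $\|R_\gamma^\pi(\mathcal T^\star V^\pi-V^\pi)\|_\infty\le\alpha K$ with $0<K<1/e$, and let $z=\psi^{-1}(K)$. Then
$$
V^\pi\ge V^\star-\alpha\big(-z-\log(1-z)\big).
$$
For $K\ge1/e$, no bound depending only on $\alpha$ and $K$ holds.

*Proof.* By (2), the hypothesis says that the constant sequence $\pi$ is $K$-accurate. Apply Theorems 1 and 2. ∎

The certificate weights the Bellman residual only by the visits of $\pi$ itself, although it must hold from every initial state. It involves no coefficient comparing those visits with the visits of $\pi^\star$.

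**Remark.** Strong convexity of the regularizer is not enough for such a result. In the stay-or-exit problem, replace the entropy by a penalty equal to the squared exit probability. Fix $q\in(0,1)$. Let staying be free, and let exiting cost $\gamma q^2H$ and end the episode. The optimal value is $0$, while exiting with probability $q$ has value $-q^2H$. The two action-values of this policy are equal, so its Bellman residual is $q^2$. The discounted sum of the residual is $q^2/\tau(q)\le q$. Thus an arbitrarily small error is compatible with a loss linear in $H$.

## 4. Per-state errors

Definition 1 allows the error to be concentrated on a few steps, and the proof of Theorem 1(B) uses this freedom. We now require the error to be small at every state. Section 4.1 shows that critic errors are of this type. Section 4.2 shows that the transition persists.

### 4.1. Estimation errors in the critic

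Consider the scheme
$$
\pi_{t+1}\propto\exp\big((Q_{V^{\pi_t}}+\xi_t)/\alpha\big),\qquad\|\xi_t\|_\infty\le\delta, \tag{10}
$$
and define $\phi(v)=\max_{q\in[0,1]}\{\log(1-q+qe^v)-qv\}$ for $v\ge0$.

**Proposition 2.** Under (10), $\pi_{t+1}\in\mathcal U_\epsilon(\bar\pi_t)$ with $\epsilon=\phi(2\delta/\alpha)$. Moreover,
$$
\log\cosh(\delta/\alpha)\le\phi(2\delta/\alpha)\le\min\{\delta^2/(2\alpha^2),\ 2\delta/\alpha\}. \tag{11}
$$

*Proof.* Let $v=2\delta/\alpha$ and $f=(\delta-\xi_t)/\alpha\in[0,v]$. Then $\bar\pi_t\propto\pi_{t+1}e^f$, so
$$
D_{\rm KL}(\pi_{t+1}\|\bar\pi_t)=\log\langle\pi_{t+1},e^f\rangle-\langle\pi_{t+1},f\rangle .
$$
If $\langle\pi_{t+1},f\rangle=qv$, convexity gives $\langle\pi_{t+1},e^f\rangle\le1-q+qe^v$. This proves the first claim. The lower bound in (11) is the choice $q=1/2$. The upper bound follows from $\phi(v)\le v$ and from Hoeffding's lemma, which gives $\phi(v)\le v^2/8$. ∎

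Since $\phi$ is continuous, (11) shows that every radius $\epsilon>0$ arises from some $\delta>0$.

### 4.2. Safety guarantee and its failure

**Theorem 3 (Errors in the uncertainty set).** Let $\epsilon>0$ and $K=\epsilon H$. Consider sequences with $\pi_{t+1}\in\mathcal U_\epsilon(\bar\pi_t)$ for all $t$.

**(A) Safety guarantee.** If $K<1$, then in every finite MDP we have $x_t\le\max\{x_0,M\}$ for all $t$ and $\limsup_tx_t\le M$, where
$$
M=\frac{12}{(1-K)^2}\log\frac{1+K}{1-K}.
$$

**(B) Compounding.** Let $\Sigma=\gamma K\tanh(\gamma K/2)$ and suppose that $\Sigma>1$, which holds if $\gamma K\ge1.55$. For every $n\ge1$ there is an MDP with $n+3$ states and three actions such that, from every $\pi_0$, some sequence satisfies
$$
x_t\ge(1-\gamma^n)(\Sigma-1-\log\Sigma)\,H\qquad\text{for all }t>n .
$$
The sequence has the form (10) with $\phi(2\delta/\alpha)=\epsilon$, and its critic is exact at all but two states.

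*Proof.* See Appendix A.4. ∎

**Remark.** In (B), two absorbing states suffer the error in turn. The agent is drawn to the one that was accurate at the last iteration, and that one is about to become inaccurate. Each state along a chain adds the cost of this mistake to the loss of the state below it.

**Corollary 3 (Critic errors).** Let $\gamma\ge1/2$ and $\delta>0$. The following estimates hold up to universal constant factors.

**(A) Regularized loss.** The supremum of $\limsup_t\|V^\star-V^{\pi_t}\|_\infty$, over finite MDPs and sequences (10), is
$$
\begin{cases}
H\delta^2/\alpha&\text{if }\delta\le\alpha/\sqrt H,\\[2pt]
H^2\min\{\delta^2/\alpha,\ \delta\}&\text{if }\delta\ge4\alpha/\sqrt H .
\end{cases}
$$

**(B) Unregularized loss.** Consider the same supremum for the unregularized values, over MDPs with three actions. Its infimum over $\alpha>0$ is $\delta H^{3/2}$, and $\alpha=\delta\sqrt H$ achieves this order.

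*Proof.* See Appendix A.5. ∎

Multiplying the critic error by four can therefore multiply the worst-case regularized loss by a factor of order $H$.

## 5. Related work

**Approximate policy iteration.** The bound $2\gamma\delta H^2$, and a chain example showing that it is tight, are due to Bertsekas and Tsitsiklis (1996). Our lower bounds borrow the idea of a chain. Scherrer et al. (2015) extend the upper bound to modified policy iteration. Linear dependence on the horizon is known for schemes that retain past iterates, such as non-stationary policies (Scherrer & Lesner, 2012) and KL regularization towards the previous policy (Vieillard et al., 2020). Kakade and Langford (2002) turn a small on-policy advantage into a global guarantee, at the price of a distribution mismatch coefficient and a horizon factor.

**Regularized and robust policy iteration.** Geist et al. (2019) carry the classical bounds over to strongly convex regularizers. Cen et al. (2022) analyze entropy-regularized natural policy gradient with inexact evaluation, which includes soft policy iteration. The KL ball around the policy is taken from Smirnova et al. (2019).

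It is known that regularization makes the cost of an error quadratic. This underlies fast statistical rates (Tiapkin et al., 2023; Liu, 2026). Combined with the classical recursion, it already gives the upper bounds in the second case of Corollary 3(A) and in Corollary 3(B). To our knowledge, the exact worst case, the threshold, the gain of a factor $H$ below it and the matching lower bounds above it are new.

**Newton's method.** Policy iteration is a form of Newton's method (Puterman & Brumelle, 1979). Local quadratic convergence of the soft version is known, with constants that depend on the discount factor (Cen et al., 2022; Li et al., 2023; Liu et al., 2024). Corollary 1 is global and depends on the MDP only through $x_0$.

The functions $-z-\log(1-z)$ and $\psi$ also appear in the theory of self-concordance (Nesterov & Nemirovskii, 1994; Bach, 2010). Lemma 2 is related in spirit to the lemma of Khas'minskii (1959) and to the Bellman function method for sharp John–Nirenberg inequalities (Slavin & Vasyunin, 2011). Our proofs do not use these results.

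## 6. Conclusion

We have determined how far errors can propagate in soft policy iteration with a fixed temperature and full evaluation. Below $1/e$ nats of discounted KL error per iteration, the asymptotic loss is bounded independently of the horizon. Above this level, the worst case has the horizon dependence of the classical bound. For per-state KL balls we have located the transition only between $1-\gamma$ and $1.55(1-\gamma)/\gamma$, and its exact position remains open. We have also not treated partial policy evaluation.

## A. Appendix

In Sections A.1–A.4 we divide rewards and critic errors by $\alpha$, and so take $\alpha=1$.

The constructions use two facts. First, any policy $\pi^\star$ of full support is optimal for the reward $r=\log\pi^\star$, because $V^\star=0$ then solves the Bellman equation. We may therefore specify an MDP by its transitions and by $\pi^\star$. Second, at an absorbing state all actions have the same successor, so every Boltzmann target equals $\pi^\star$ there.

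### A.1. Proof of Lemma 2

The case $x=0$ is immediate, so let $x>0$. Write $\Gamma=\Gamma_{\gamma,K}(x)\ge0$ and $\kappa=D_{\rm KL}(\pi'\|\bar\pi)$.

*Step 1: duality.* The functions $h_x(p)-\Gamma\tau(q)$ and $\mathrm{kl}(q,p)-K\tau(q)$ are convex in $(p,q)$. By (6), the first is nonnegative wherever the second is nonpositive. The second is negative at $p=q=1/2$. By Slater's theorem (Boyd & Vandenberghe, 2004, Section 5.2.3), there is $\nu\ge0$ such that
$$
h_x(p)-\Gamma\tau(q)+\nu\big(\mathrm{kl}(q,p)-K\tau(q)\big)\ge0
$$
wherever $\mathrm{kl}(q,p)$ is finite. Put $B=\Gamma+\nu K\ge0$ and fix $\lambda>\nu$. Since $\tau(q)=1-\gamma(1-q)$, all $p,q\in[0,1]$ satisfy
$$
h_x(p)+\lambda\,\mathrm{kl}(q,p)+\gamma B(1-q)\ge B .
$$
Minimize over $q$ using (1), and substitute $w=\log(p+(1-p)e^{\gamma x})$, which ranges over $[0,\gamma x]$. This gives
$$
\Psi(w)-w\ge B-x\qquad(0\le w\le\gamma x), \tag{12}
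$$
where
$$
\Psi(w)=-\lambda\log\big(1-b(e^w-1)\big),\qquad b=\frac{1-e^{-\gamma B/\lambda}}{e^{\gamma x}-1}\ge0 .
$$
The function $\Psi$ is convex and nondecreasing, with $\Psi(0)=0$ and $\Psi(\gamma x)=\gamma B$. Also, $e^{-\Psi(w)/\lambda}$ is an affine function of $e^w$.

*Step 2: a convex potential.* For $y\in[0,x]$, define
$$
\Phi(y)=y+\min\{\Psi(w)-w:\ 0\le w\le\min(y,\gamma x)\}.
$$
By (12), $\Phi(y)\ge B-x+y$.

Let $w_0$ minimize $\Psi(w)-w$ on $[0,\gamma x]$. This convex function is nonincreasing on $[0,w_0]$. Hence $\Phi=\Psi$ on $[0,w_0]$, and $\Phi(y)-y$ is constant on $[w_0,x]$. In particular $\Phi$ is convex and $\Phi(0)=0$.

We claim that
$$
\gamma\,\Phi(w/\gamma)\ge\Psi(w)\qquad(0\le w\le\gamma x). \tag{13}
$$
For $w\le w_0$, convexity and $\Phi(0)=0$ give $\gamma\Phi(w/\gamma)\ge\Phi(w)=\Psi(w)$. On $[w_0,\gamma x]$ the left side of (13) is affine and the right side is convex, so it suffices to check the endpoints. We have just checked $w_0$. At the other endpoint, $\gamma\Phi(x)\ge\gamma B=\Psi(\gamma x)$.

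*Step 3: one transition.* Fix a state. Put $D=\gamma Pu\in[0,\gamma x]$ and $w=\log\langle\bar\pi,e^D\rangle\in[0,\gamma x]$. Jensen's inequality and (13) give $\gamma P\Phi(u)\ge\gamma\Phi(D/\gamma)\ge\Psi(D)$ for every action. By (1),
$$
\begin{aligned}
\lambda\kappa+\gamma P^{\pi'}\Phi(u)&\ge\lambda\kappa+\langle\pi',\Psi(D)\rangle\\
&\ge-\lambda\log\langle\bar\pi,e^{-\Psi(D)/\lambda}\rangle=\Psi(w).
\end{aligned}
$$
The last equality holds because $e^{-\Psi(D)/\lambda}$ is affine in $e^D$.

Let $w'=\min(w,u)$. The hypotheses $g\ge0$ and $g\ge u-w$ give $g\ge u-w'$. Therefore
$$
g+\Psi(w)\ge u-w'+\Psi(w')\ge\Phi(u).
$$
We have shown that $g+\lambda\kappa\ge(I-\gamma P^{\pi'})\Phi(u)$ at every state. Applying the nonnegative matrix $R_\gamma^{\pi'}$ yields
$$
R_\gamma^{\pi'}g\ge\Phi(u)-\lambda K\ge\Gamma-(x-u)-(\lambda-\nu)K .
$$
Letting $\lambda\downarrow\nu$ completes the proof. ∎

### A.2. Proof of Theorem 1

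*Part (A).* Suppose that $x_t\le y$ for some $y\ge L$. By (9), (7) and $\Gamma_{\gamma,K}(L)=K$,
$$
x_{t+1}\le y-\big(\Gamma_{\gamma,K}(y)-\Gamma_{\gamma,K}(L)\big)\le L+\gamma(y-L).
$$
The claim follows by induction, starting from $y=\max\{x_0,L\}$.

*Part (B).* Let $(p,q)$ attain the minimum in (6) at $x=L>0$. If $p=0$, feasibility forces $q=0$ and the ratio equals $L$. The feasible pair $(p,q)=(e^{-K},1)$ has a smaller ratio, so $p>0$.

The function $h_L$ is strictly increasing. The constraint must therefore be active, since otherwise we could decrease $p$. This also excludes $p=1$, where $\mathrm{kl}(q,p)$ is zero or infinite. Thus $0<p<1$ and
$$
\mathrm{kl}(q,p)=K\tau(q)=h_L(p). \tag{14}
$$
Define $d_0=0$ and
$$
d_i=\mathrm{kl}(q,p)+\log\big(p+(1-p)e^{\gamma d_{i-1}}\big).
$$
This recursion is a $\gamma$-contraction, and by (14) its fixed point is $L$. Choose $n\ge1$ with $d_n\ge L'$.

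The MDP has states $0,\dots,n$. State $0$ is absorbing, with uniform $\pi^\star$. From state $i\ge1$, the first action leads to $0$ and the second to $i-1$. Set
$$
\pi^\star(\cdot|i)\propto\big(p,\ (1-p)e^{\gamma d_{i-1}}\big).
$$
Given any $\pi_0$, define $\pi_t$ for $t\ge1$ to be $(q,1-q)$ at the states $1\le i<t$ and $\bar\pi_{t-1}$ elsewhere. Then $\ell_t(0)=0$ for $t\ge1$.

Suppose that $\ell_t(i-1)=d_{i-1}$. Lemma 1 gives $\bar\pi_t(\cdot|i)=(p,1-p)$. If also $i<t$, then (4) gives $\ell_t(i)=d_i$. By induction on $i$, for each $t\ge1$ we have
$$
\ell_t(i)=d_i\quad(i<t),\qquad\bar\pi_t(\cdot|i)=(p,1-p)\quad(1\le i\le t).
$$
For $t>n$, the sequence is constant and $x_t\ge d_n\ge L'$.

It remains to check accuracy. The divergence $\kappa_t=D_{\rm KL}(\pi_t\|\bar\pi_{t-1})$ equals $K\tau(q)$ at the states $1\le i<t$ and vanishes elsewhere. Let $f(i)=K\mathbf 1\{i\ne0\}$. Since $\tau(q)+\gamma(1-q)=1$, we have $\kappa_t+\gamma P^{\pi_t}f\le f$. Hence $R_\gamma^{\pi_t}\kappa_t\le f\le K$. ∎

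### A.3. Proof of Theorem 2

*Part (A).* For $K_{t+1}=\psi(z)$ with $z>0$, (8) and (9) give
$$
x_{t+1}\le x_t+\psi(z)-e^{-z}(1-e^{-x_t})=\psi(x_t+z).
$$
If $K_{t+1}=0$, this holds for every $z>0$, and we let $z\downarrow0$.

*Part (B).* Let $0<z\le1$ and $\omega=-z-\log(1-z)\in(0,\infty]$. Since $K=z-1+e^{-z}$,
$$
e^{-z}(1-e^{-x})-K=e^{-z}(e^{-\omega}-e^{-x}). \tag{15}
$$
At $x=L(\gamma,K)$ the left side is nonpositive by (8). Hence $L(\gamma,K)\le\omega$.

Conversely, fix $0\le x<\omega$. By (15), there is $z'\in(0,z)$ with $e^{-z'}(1-e^{-x})<K$. Put $p=qe^{-z'}$. Letting first $\gamma\to1$ and then $q\to0$, we obtain
$$
\frac{\mathrm{kl}(q,p)}{\tau(q)}\to\psi(z')<K,\qquad\frac{h_x(p)}{\tau(q)}\to e^{-z'}(1-e^{-x})<K .
$$
So for some fixed small $q$ and all $\gamma$ close to $1$, the pair is feasible and shows that $\Gamma_{\gamma,K}(x)<K$. For these $\gamma$ we have $L(\gamma,K)>x$.

*Part (C).* Write $L=L(\gamma,K)$. By (7), $K\ge(1-\gamma)L$, which is the upper bound.

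Suppose that $\mathrm{kl}(q,p)\le Kq$ and $p<1$. Since $q\le\tau(q)$, the pair is feasible in (6). Thus
$$
Kq\le K\tau(q)\le h_L(p)\le(1-\gamma)L-\log(1-p),
$$
which proves $L\ge\Lambda(K)H$.

To see that $\Lambda(K)>0$, take $p=q/e$ and let $q\to0$. Then $\mathrm{kl}(q,p)/q\to1/e<K$ and $(Kq+\log(1-p))/q\to K-1/e>0$. The last claim follows from $(p,q)=(e^{-K},1)$. ∎

### A.4. Proof of Theorem 3

*Part (A).* Put $z=(1-K)/2$ and $\theta=z^2/3=(1-K)^2/12$. Since $\psi(z)\ge z^2/2-z^3/6$, we have $\theta\le\psi(z)$. We claim that
$$
x_{t+1}\le F(x_t),\qquad F(x)=x+K-\tfrac{1+K}{2}\big(1-e^{-\theta x}\big). \tag{16}
$$
If $\theta\le1-\gamma$, this follows from $x_{t+1}\le\gamma x_t+K$ and $1-e^{-\theta x}\le\theta x$.

Suppose now that $\theta>1-\gamma$. We apply Lemma 2 to the part of the loss near its maximum, with a smaller discount factor. Write $x=x_t$ and $g=D_{\rm KL}(\pi_t\|\bar\pi_t)$, and set
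$$
\gamma'=1-\frac{1-\gamma}{\theta}\in(0,\gamma),\qquad u=\big(\ell_t-(1-\theta)x\big)_+\in[0,\theta x].
$$
Because $(\gamma-\gamma')\theta=(1-\gamma)(1-\theta)$,
$$
\gamma P\ell_t-(1-\theta)x\le\gamma Pu-(1-\gamma)(1-\theta)x\le\gamma'Pu .
$$
By (4), it follows that $\ell_t-(1-\theta)x\le g+\log\langle\bar\pi_t,e^{\gamma'Pu}\rangle$. The right side is nonnegative, so it also bounds $u$.

With discount factor $\gamma'$, the discounted error is at most $\epsilon/(1-\gamma')=\theta K\le\psi(z)$. Lemma 2 and (8) therefore give
$$
R_\gamma^{\pi_{t+1}}g\ge R_{\gamma'}^{\pi_{t+1}}g\ge e^{-z}(1-e^{-\theta x})-(\theta x-u).
$$
We have $\theta x-u\le x-\ell_t$ and $e^{-z}\ge1-z=(1+K)/2$. Substituting in (5) proves (16).

The map $F$ is continuous and increasing. Its unique fixed point is $M$, and $F(x)<x$ for $x>M$. Its iterates from $\max\{x_0,M\}$ are therefore nonincreasing and converge to $M$. By (16), they dominate $x_t$.

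*Part (B).* The states are $0,1,\dots,n$ and two further states $s_+,s_-$. The states $0,s_+,s_-$ are absorbing. From $i\ge1$, the three actions lead to $i-1$, $s_+$ and $s_-$, in that order. At state $0$, $\pi^\star$ is uniform.

We first define the errors. Choose $\delta$ with $\phi(2\delta)=\epsilon$, and let $q$ attain the maximum defining $\phi(2\delta)$. Since $\epsilon>0$, we have $0<q<1$. Put
$$
\mu=\big(q,\tfrac{1-q}2,\tfrac{1-q}2\big),\qquad\xi=(-\delta,\delta,\delta),
$$
and set $\pi^\star\propto\mu e^{-\xi}$ at $s_\pm$. At either state, the critic error $\xi$ produces the action distribution $\mu$. The computation in Proposition 2 gives $D_{\rm KL}(\mu\|\pi^\star)=\epsilon$.

In forming $\pi_t$, we apply this error at $s_+$ for even $t$ and at $s_-$ for odd $t$. The critic is exact elsewhere. By (3), for every $t\ge1$ the state with the error has loss $K$, and the other two absorbing states have loss $0$.

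We next define the chain. Let $a=\gamma K$, $p=1-1/\Sigma\in(0,1)$ and $c=p/(1+e^{-a})$. Starting from $d_0=0$, set
$$
Z_i=(1-p)e^{\gamma d_{i-1}}+2c,\qquad d_i=\log Z_i+p\Sigma,
$$
$$
\pi^\star(\cdot|i)=\frac1{Z_i}\big((1-p)e^{\gamma d_{i-1}},\ c,\ c\big).
$$
We show by induction on $i$ that $\ell_t(i)=d_i$ for all $t>i$. This holds for $i=0$.

Let $t\ge i\ge1$, so that $\ell_t(i-1)=\ell_{t+1}(i-1)=d_{i-1}$. Write $D_t=\gamma P\ell_t$ at state $i$. The vector $Z_i\pi^\star e^{-D_t}$ gives weight $1-p$ to the first action. It gives weight $c$ to the state among $s_\pm$ with $\ell_t=0$, and weight $ce^{-a}$ to the one with $\ell_t=K$. These weights sum to one, so by Lemma 1 this vector is $\pi_{t+1}(\cdot|i)$.

The losses of $s_+$ and $s_-$ are exchanged at iteration $t+1$. Hence (3) gives
$$
\begin{aligned}
\ell_{t+1}(i)&=\log Z_i+\langle\pi_{t+1},D_{t+1}-D_t\rangle\\
&=\log Z_i+ac(1-e^{-a})=\log Z_i+p\Sigma=d_i .
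\end{aligned}
$$
This completes the induction. Finally,
$$
d_i\ge\gamma d_{i-1}+\log(1-p)+p\Sigma=\gamma d_{i-1}+\Sigma-1-\log\Sigma .
$$
Summing the geometric series gives the stated bound on $d_n$, and $x_t\ge d_n$ for $t>n$. ∎

### A.5. Proof of Corollary 3

We restore the temperature and put $K=H\phi(2\delta/\alpha)$. By (11), $\alpha K$ is within constant factors of $H\min\{\delta^2/\alpha,\delta\}$.

*Part (A).* Let $\delta\le\alpha/\sqrt H$. Then $K\le1/2$, and Theorem 3(A) bounds the asymptotic loss by $O(\alpha K)$. For the lower bound, take the single state $s_+$ of Section A.4 and apply the error at every iteration. The loss is then exactly $\alpha K$.

Now let $\delta\ge4\alpha/\sqrt H$. Theorem 1(A) and (7) give the upper bound $\alpha KH$. The function $(\log\cosh v)/v^2$ is decreasing on $(0,\infty)$ and $H\ge2$. Hence for every $C>0$,
$$
\delta\ge C\alpha/\sqrt H\quad\Longrightarrow\quad K\ge2\log\cosh(C/\sqrt2). \tag{17}
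$$
With $C=4$ this gives $K\ge4$, so $\gamma K\ge2$ and $\Sigma\ge\frac12K\tanh1\ge0.38K\ge1.52$. The ratio $(\Sigma-1-\log\Sigma)/\Sigma$ is increasing for $\Sigma>1$ and exceeds $0.066$ at $1.52$. Thus $\Sigma-1-\log\Sigma\ge K/40$. Letting $n\to\infty$ in Theorem 3(B) gives the lower bound $\alpha KH/40$.

*Part (B).* With three actions, the regularized and unregularized losses differ by at most $\alpha H\log3$. For $\alpha=\delta\sqrt H$, part (A) therefore gives an unregularized loss of $O(\delta H^{3/2})$.

For the lower bound, choose a universal constant $C\ge4$ for which the bound on $K$ in (17) is at least $100$. If $\alpha\le\delta\sqrt H/C$, the worst-case unregularized loss is at least
$$
\alpha KH/40-\alpha H\log3\ge\alpha KH/100 .
$$
This is of order $H^2\min\{\delta^2/\alpha,\delta\}$, which is at least $\delta H^{3/2}$.

If $\alpha>\delta\sqrt H/C$, take one absorbing state with rewards $(0,-\alpha,-\alpha)$ and an exact critic. The Boltzmann policy loses $2\alpha/(e+2)$ per step. Its unregularized loss is therefore at least $0.4\,\delta H^{3/2}/C$. ∎
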